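# Multi-Objective Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## A One-Induction Proof of the Compromise Guarantee

**Problem Definition:** A platform that is judged on several metrics looks for a compromise solution, that is, a decision rule whose expected shortfall from a target is smallest in the $\ell_p$ norm. Lyu, Cheung, Teo and Wang (2024) showed that a randomized debt-based policy, trained on $M$ scenarios, comes within an explicit $O(1/\sqrt M)$ error of this optimum. Their proof analyzes a sequence of smoothed penalty functions. We look for a direct proof.

**Methodology/Results:** We prove the guarantee, for the same policy and every $1\le p\le\infty$, by one induction whose step takes three lines. The step uses the obtuse-angle property of a Euclidean projection and the expansion of a square. No surrogate function or regret theorem is needed. Like the original analysis, ours requires i.i.d. samples, a weighted-sum solver with a fixed tie-breaking rule, and performance vectors whose range has diameter at most the constant $\Delta$ used by the policy. The last condition holds for the original choice of $\Delta$ when the objectives are nonnegative. Our error bound is $5/8$ of the original one, holds for any target, and covers both the single-period and the multi-period model.

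**Managerial Implications:** Under these assumptions, the single-period weights can be trained once and reused, with an expected error that stays below the original bound. In the multi-period model, solving each dynamic program only to within $\delta$ adds at most $\delta$ to the bound.

*Key words:* Multi-objective Optimization; Compromise Solution; Online Algorithms; Dual Averaging

## 1. Introduction

A ride-sourcing platform wants high revenue, short pick-ups and good service, and a dispatch decision that helps one of these often hurts another. One way to settle the conflict is to set a target for each Key Performance Indicator (KPI) and make the vector of shortfalls as small as possible. The result is the compromise solution of Yu (1973). When supply and demand are random, the set of achievable expected performances is rarely known, so this solution cannot be computed directly.

Lyu et al. (2024) addressed the problem with the *Debt Associated Online* policy, DAO$_p$. The policy runs through sampled scenarios and records the average shortfall, or debt, of each KPI. It projects the scaled debt onto a ball to obtain weights, and then maximizes the weighted sum of the KPIs. Their main theorem says that drawing one of these weight vectors at random gives a nearly optimal rule. To prove it, they smooth the penalty, establish several properties of the smoothed function, and follow the debt while the amount of smoothing changes.

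Can the guarantee be read from the projection itself? We show that it can. We bound the value of the accumulated debt under *every* admissible weight vector $\boldsymbol z$, allowing a slack proportional to $\|\boldsymbol z\|^2$ plus a constant. Write $\boldsymbol z=\boldsymbol z_m+\boldsymbol h$, where $\boldsymbol z_m$ is the current weight. The induction hypothesis contributes $\|\boldsymbol z_m\|^2$, the projection contributes $2\boldsymbol h^\top\boldsymbol z_m$, and the bounded range of the KPIs contributes $\|\boldsymbol h\|^2$. These add up to $\|\boldsymbol z\|^2$, which closes the induction.

For i.i.d. samples, and under the range and solver conditions in Assumption 1, we make three contributions:

1. We give a self-contained proof of Theorem 1 of Lyu et al. (2024) and of the online guarantee behind it, their Proposition 1. The policy is unchanged, and the error bound is multiplied by $5/8$.
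2. The same induction gives their multi-period results, Proposition 2 and Theorem 3, and allows an additive error in the dynamic programs.
3. We obtain two short consequences for the single-period model: a guarantee for a training set that is kept fixed, and the criterion of Lyu et al. for a target to be attainable to arbitrary accuracy.

Section 2 compares the proof with earlier arguments and credits the ideas it uses. Sections 3 and 4 state the single-period and multi-period results, and Section 5 concludes. The proofs are in Appendix A. Numbered results of Lyu et al. refer to the manuscript version of their paper.

## 2. Literature Review

Steering an average of vector outcomes toward a target goes back to Blackwell (1956). His proof is a short recursion for the squared distance to the target, and it is tied to the Euclidean norm. Zhong et al. (2018) brought this approach to resource allocation. Lyu et al. (2024) handled all $\ell_p$ penalties and unattainable targets through the smoothing technique of Nesterov (2005). In deterministic optimization, Lan (2013) and Yurtsever et al. (2018) analyzed conditional gradient methods by smoothing in a similar way.

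A second stream writes a distance as a maximum of linear functions and chooses the weights by a no-regret algorithm. This reduction was developed by Abernethy et al. (2011), Agrawal and Devanur (2015), Shimkin (2016) and Kwon (2021, 2026). Bach (2015) described the related duality between conditional gradient and subgradient methods. The reduction also applies to DAO$_p$. Its weights are those of dual averaging (Nesterov 2009) with the running mean added as a forecast of the next debt. They are therefore an instance of optimistic follow-the-regularized-leader, or FTRL (Rakhlin and Sridharan 2013). Joulani et al. (2017) and Orabona (2019) analyze this method with time-varying regularizers, and their bounds give the shortest alternative route to the theorem that we know. For Euclidean FTRL without a forecast, short proofs appear in Weibel et al. (2025) and in Meunier and Hendrickx (2026, Section 4.4); see also McMahan (2017).

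Our argument borrows from both streams. Apart from its treatment of the first sample, the inequality in Lemma 1 is a special case of the known bounds for optimistic FTRL, and we do not claim it as a new regret bound. Applying an induction hypothesis at the algorithm's own iterate is the be-the-leader device (Hannan 1957, Kalai and Vempala 2005). The comparison with a benchmark rule and the randomization step follow Lyu et al. (2024), and we prove both again.

What we add is a proof that does without the intermediate results listed in Table 1. Maximizing our induction hypothesis over $\boldsymbol z$ at each sample would bring back a smoothed penalty. Because $\boldsymbol z$ stays free until the end, we never need a property of that function. We also never compare two consecutive weight vectors, and the forecast needs no separate argument.

**Table 1. Ingredients of three routes to the guarantee.**

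| Route | Auxiliary objects | Intermediate results |
|---|---|---|
| Smoothing | A surrogate penalty for each sample | Gradient formula; Lipschitz gradient; descent and tangent inequalities; comparison of consecutive surrogates; recursion; removal of the smoothing |
| Optimistic FTRL | Regularized objectives, with their optimizers or conjugates | Identification of the weights as leaders; regret decomposition; stability estimate; treatment of the forecast; summation |
| This paper | Two running sums | Projection inequality; one induction |

*Note.* All three routes also use the dual formula for the penalty and the comparison with a benchmark rule.

## 3. Model and Analysis: Single-Period Problem

### 3.1. Problem Description

A scenario $\boldsymbol\omega\sim\Psi$ is revealed, a decision $\boldsymbol x\in\mathcal X(\boldsymbol\omega)$ is taken, and the performance $\boldsymbol f(\boldsymbol x,\boldsymbol\omega)\in\mathbb R^K$ is recorded. A *rule* assigns a feasible decision to each scenario, measurably and possibly at random. Fix $p\in[1,\infty]$ and a target $\boldsymbol U\in\mathbb R^K$. The target may be the utopia point, whose entries are the best expected values of the individual KPIs, or any other vector. With the penalty $\phi_p(\boldsymbol w):=\|\boldsymbol w^+\|_p$, the compromise value is

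$$
\phi^*:=\inf_{\text{rules }\boldsymbol x(\cdot)}\ \phi_p\Big(\boldsymbol U-\mathbf E\big[\boldsymbol f(\boldsymbol x(\boldsymbol\omega),\boldsymbol\omega)\big]\Big). \tag{1}
$$

We call the argument of $\phi_p$ the *expected debt* of the rule. Problem (1) is problem $(\mathcal S\text{-}\phi_p)$ of Lyu et al., with their auxiliary variable $\boldsymbol\tau$ set to its best value $\mathbf E[\boldsymbol f]$. Throughout, $\|\cdot\|$ denotes the Euclidean norm.

**ASSUMPTION 1.**

*(a) Any two feasible performance vectors, from the same or different scenarios, are at distance at most $\Delta$, where $\Delta>0$.*

*(b) There is a measurable map $\boldsymbol x(\boldsymbol z,\boldsymbol\omega)$ that maximizes $\boldsymbol z^\top\boldsymbol f(\cdot,\boldsymbol\omega)$ over $\mathcal X(\boldsymbol\omega)$ for every $\boldsymbol z\ge\boldsymbol 0$ and every $\boldsymbol\omega$.*

Part (b) is the weighted-sum solver of Lyu et al., with an arbitrary tie-breaking rule that is then kept fixed. We do not need convex feasible regions or concave objectives.

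Lyu et al. take $\Delta^2=\sum_k(\max f_k)^2$. This choice satisfies part (a) when the objectives are nonnegative, as they are in the ride-sourcing application. The original proof uses $\Delta$ as a bound on the range in its inequality (23). The next example shows that such a condition cannot be dropped.

**EXAMPLE 1.** Take $p=\infty$, one scenario, $x\in[0,1]$ and $\boldsymbol f(x)=(c-2+2x,\ c-x)$ with $c>0$. The utopia point is $(c,c)$, and $\phi^*=2/3$. The policy below starts with equal positive weights, chooses $x=1$ and incurs penalty $1$. If $\Delta$ is computed from the maxima alone, the bound (2) for one sample equals $4c$. This is less than the actual error $1/3$ when $c<1/12$. ■

Let $1/p+1/q=1$ and $\kappa:=K^{(q-2)^+/q}$, with $\kappa=K$ when $q=\infty$. The error bound of Lyu et al. is

$$
B_M:=\sqrt{\frac{8\kappa\Delta^2}{M}}. \tag{2}
$$

### 3.2. Policy and Guarantee for the Sampled Problem

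Let $\boldsymbol\omega_1,\boldsymbol\omega_2,\ldots$ be i.i.d. with law $\Psi$, and let $\Pi$ be the Euclidean projection onto the ball $\{\boldsymbol z:\|\boldsymbol z\|_q\le1\}$.

**Policy DAO$_p$ (Lyu et al. 2024).** Start from $\boldsymbol w_1=(1,\ldots,1)$. For $m=1,2,\ldots$:

1. Compute the weight vector
$$
\boldsymbol z_m:=\Pi\!\left(\frac{2}{\eta_m}\boldsymbol w_m^+\right),\qquad \eta_m:=\sqrt{\frac{2\Delta^2}{\kappa m}}. \tag{3}
$$
2. Take the decision $\boldsymbol x(\boldsymbol z_m,\boldsymbol\omega_m)$ and record the debt $\boldsymbol D_m:=\boldsymbol U-\boldsymbol f(\boldsymbol x(\boldsymbol z_m,\boldsymbol\omega_m),\boldsymbol\omega_m)$.
3. Update the average debt to $\boldsymbol w_{m+1}:=\frac1m\sum_{s=1}^m\boldsymbol D_s$.

**PROPOSITION 1.** *Under Assumption 1, for every $p\in[1,\infty]$, every target $\boldsymbol U$ and every $M\ge1$, policy DAO$_p$ satisfies*

$$
\mathbf E\big[\phi_p(\boldsymbol w_{M+1})\big]-\phi^*\le\tfrac58B_M .
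$$

### 3.3. Policy and Guarantee for the Stochastic Problem

The randomized mechanism of Lyu et al. runs DAO$_p$ on $M$ training samples and draws an independent index $\bar m$ uniformly from $\{1,\ldots,M\}$. It answers a fresh scenario $\boldsymbol\omega\sim\Psi$ with the decision $\hat{\boldsymbol x}(\boldsymbol\omega):=\boldsymbol x(\boldsymbol z_{\bar m},\boldsymbol\omega)$. The following is their main theorem, with a smaller constant.

**THEOREM 1.** *Suppose that Assumption 1 holds. For every $p\in[1,\infty]$, every target $\boldsymbol U$ and every $M\ge1$, in particular for $M=\lceil8\Delta^2/\epsilon^2\rceil$ with $\epsilon>0$, the rule $\hat{\boldsymbol x}$ is feasible and*

$$
0\le\phi_p\Big(\boldsymbol U-\mathbf E\big[\boldsymbol f(\hat{\boldsymbol x}(\boldsymbol\omega),\boldsymbol\omega)\big]\Big)-\phi^*\le\tfrac58B_M .
$$

As in the original proof, this expectation is over the training samples, the index and the fresh scenario. A platform that trains only once cares about the penalty given its training samples. The original bound also covers that quantity in expectation.

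**COROLLARY 1.** *In the setting of Theorem 1, let $\hat{\boldsymbol w}:=\boldsymbol U-\mathbf E[\boldsymbol f(\hat{\boldsymbol x}(\boldsymbol\omega),\boldsymbol\omega)\mid\boldsymbol\omega_1,\ldots,\boldsymbol\omega_M]$. Then $\mathbf E[\phi_p(\hat{\boldsymbol w})]-\phi^*\le\frac78B_M$.*

We also recover the criterion in Theorem 2 of Lyu et al. We state it for attainability to arbitrary accuracy, which is the conclusion their sufficiency argument reaches.

**COROLLARY 2.** *Under Assumption 1, $\phi^*=0$ if and only if*

$$
\mathbf E\Big[\max_{\boldsymbol x\in\mathcal X(\boldsymbol\omega)}\boldsymbol\theta^\top\boldsymbol f(\boldsymbol x,\boldsymbol\omega)\Big]\ge\boldsymbol\theta^\top\boldsymbol U\qquad\text{for all }\boldsymbol\theta\ge\boldsymbol 0. \tag{4}
$$

## 4. Multi-Period Stochastic Environment

A sample is now a path $\boldsymbol\omega=(\boldsymbol\omega^1,\ldots,\boldsymbol\omega^T)$. Different paths are i.i.d., while the periods within a path may be dependent and non-stationary. Each path starts from the same state $\boldsymbol y^1$. A policy $\pi$, possibly randomized, chooses $\boldsymbol x^t\in\mathcal X(\boldsymbol y^t,\boldsymbol\omega^t)$ from the information available in period $t$. The state then moves to $\boldsymbol y^{t+1}=\mathcal Y(\boldsymbol x^t,\boldsymbol\omega^t,\boldsymbol y^t)$. Define

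$$
\boldsymbol F(\pi,\boldsymbol\omega):=\sum_{t=1}^T\boldsymbol f(\boldsymbol x^t,\boldsymbol y^t,\boldsymbol\omega^t),\qquad
\phi^*:=\inf_\pi\ \phi_p\big(\boldsymbol U-\mathbf E[\boldsymbol F(\pi,\boldsymbol\omega)]\big).
$$

The weighted-sum problem becomes a stochastic dynamic program. We suppose that a fixed solver returns a feasible policy $\pi(\boldsymbol z)$, with $\boldsymbol F(\pi(\boldsymbol z),\boldsymbol\omega)$ jointly measurable, such that for some $\delta\ge0$,

$$
\boldsymbol z^\top\mathbf E[\boldsymbol F(\pi(\boldsymbol z),\boldsymbol\omega)]\ \ge\ \sup_\pi\boldsymbol z^\top\mathbf E[\boldsymbol F(\pi,\boldsymbol\omega)]-\delta
\qquad(\boldsymbol z\ge\boldsymbol 0,\ \|\boldsymbol z\|_q\le1). \tag{5}
$$

The generalized policy $\mathcal G$-DAO$_p$ follows Section 3.2 with $\boldsymbol D_m:=\boldsymbol U-\boldsymbol F(\pi(\boldsymbol z_m),\boldsymbol\omega_m)$. The randomized mechanism applies $\hat\pi:=\pi(\boldsymbol z_{\bar m})$ to a fresh path.

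**THEOREM 2.** *Suppose that (5) holds and that any two feasible values of $\boldsymbol F$ are at distance at most $\Delta>0$. For every $p\in[1,\infty]$, every target $\boldsymbol U$ and every $M\ge1$, the policy $\hat\pi$ is feasible and*

$$
\phi^*\ \le\ \phi_p\big(\boldsymbol U-\mathbf E[\boldsymbol F(\hat\pi,\boldsymbol\omega)]\big)\ \le\ \mathbf E\big[\phi_p(\boldsymbol w_{M+1})\big]\ \le\ \phi^*+\tfrac58B_M+\delta .
$$

Here $\Delta$ plays the role of the constant $\Delta^T$ of Lyu et al. The case $\delta=0$ gives their Proposition 2 and Theorem 3.

## 5. Conclusion

With a bounded range and i.i.d. samples, the guarantee for the debt-based policy rests on two facts. The projection keeps the penalty of the average debt from exceeding the average weighted debt by more than $O(1/\sqrt M)$, along every sequence of outcomes. An exact weighted-sum solver makes each weighted debt at most the compromise value in expectation. The first fact takes one induction and the second takes one line. Only the second refers to the decision model, so the same proof serves both the single-period and the multi-period problem. We have not tried to optimize the constant $5/8$.

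## Appendix

## A. Proofs of Main Results

Sections A.1 and A.2 contain the complete proof of the main theorem. Sections A.3 to A.5 prove the corollaries and the multi-period result.

### A.1. Proof of Proposition 1

**Step 1: The penalty and the projection.** Let $Z:=\{\boldsymbol z\ge\boldsymbol 0:\|\boldsymbol z\|_q\le1\}$. Hölder's inequality with its equality case, and the usual comparison of the $\ell_2$ and $\ell_q$ norms, give

$$
\phi_p(\boldsymbol w)=\max_{\boldsymbol z\in Z}\boldsymbol z^\top\boldsymbol w,\qquad\text{and}\qquad\|\boldsymbol z\|^2\le\kappa\ \text{ for }\boldsymbol z\in Z. \tag{6}
$$

For any $\boldsymbol v\in\mathbb R^K$, the point $\boldsymbol\zeta=\Pi(\boldsymbol v^+)$ lies in $Z$ and satisfies

$$
(\boldsymbol z-\boldsymbol\zeta)^\top\boldsymbol v\ \le\ (\boldsymbol z-\boldsymbol\zeta)^\top\boldsymbol v^+\ \le\ (\boldsymbol z-\boldsymbol\zeta)^\top\boldsymbol\zeta\qquad(\boldsymbol z\in Z). \tag{7}
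$$

Indeed, $\zeta_k\ge0$ for all $k$, and $\zeta_k=0$ whenever $v_k\le0$. Otherwise, setting $\zeta_k$ to zero would give a point of the ball closer to $\boldsymbol v^+$. This proves that $\boldsymbol\zeta\in Z$ and gives the first inequality. The second is the obtuse-angle property, which holds because $\|\boldsymbol v^+-\boldsymbol\zeta-t(\boldsymbol z-\boldsymbol\zeta)\|^2$ is minimized over $t\in[0,1]$ at $t=0$.

**Step 2: The induction.** This step involves no probability.

**LEMMA 1.** *Let any two of the vectors $\boldsymbol w^*,\boldsymbol D_1,\ldots,\boldsymbol D_M$ be at distance at most $\Delta$. For $m\ge2$, let $\boldsymbol w_m$ be the average of $\boldsymbol D_1,\ldots,\boldsymbol D_{m-1}$, and define $\boldsymbol z_m$ by (3). Then*

$$
\phi_p(\boldsymbol w_{M+1})\le\frac1M\Big(\phi_p(\boldsymbol w^*)+\sum_{m=2}^M\boldsymbol z_m^\top\boldsymbol D_m\Big)+\tfrac58B_M. \tag{8}
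$$

PROOF OF LEMMA 1. Multiplying $\Delta$ and the given vectors by a positive constant leaves the weights unchanged and scales both sides of (8) equally. We may therefore assume $\Delta^2=8\kappa$. Then $\boldsymbol z_m=\Pi(\sqrt m\,\boldsymbol w_m^+/2)$ and $B_M=8\kappa/\sqrt M$.

Put $\boldsymbol S_m:=\sum_{s=1}^m\boldsymbol D_s$ and $L_m:=\phi_p(\boldsymbol w^*)+\sum_{s=2}^m\boldsymbol z_s^\top\boldsymbol D_s$. We claim that

$$
\boldsymbol z^\top\boldsymbol S_m\le L_m+\sqrt m\,\big(\|\boldsymbol z\|^2+4\kappa\big)\qquad\text{for all }\boldsymbol z\in Z. \tag{9}
$$

For $m=1$, (6) gives $\boldsymbol z^\top\boldsymbol D_1\le\boldsymbol z^\top\boldsymbol w^*+\sqrt\kappa\,\Delta\le L_1+4\kappa$.

For $m\ge2$, write $\boldsymbol z=\boldsymbol z_m+\boldsymbol h$. Since $\boldsymbol S_m=\boldsymbol S_{m-1}+\boldsymbol D_m=m\boldsymbol w_m+(\boldsymbol D_m-\boldsymbol w_m)$,

$$
\begin{aligned}
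\boldsymbol z^\top\boldsymbol S_m-L_m
&=\big(\boldsymbol z_m^\top\boldsymbol S_{m-1}-L_{m-1}\big)\ +\ m\,\boldsymbol h^\top\boldsymbol w_m\ +\ \boldsymbol h^\top(\boldsymbol D_m-\boldsymbol w_m)\\
&\le\sqrt{m-1}\,\big(\|\boldsymbol z_m\|^2+4\kappa\big)\ +\ 2\sqrt m\,\boldsymbol h^\top\boldsymbol z_m\ +\ \Big(\sqrt m\,\|\boldsymbol h\|^2+\frac{2\kappa}{\sqrt m}\Big)\\
&\le\sqrt m\,\big(\|\boldsymbol z_m+\boldsymbol h\|^2+4\kappa\big).
\end{aligned}
$$

The second line bounds the three terms separately:

- The first bound is the induction hypothesis at $\boldsymbol z_m$.
- The second is (7) with $\boldsymbol v=\sqrt m\,\boldsymbol w_m/2$.
- The third uses $\|\boldsymbol D_m-\boldsymbol w_m\|\le\Delta$, which holds because $\boldsymbol w_m$ is an average of earlier debts, and $\Delta\|\boldsymbol h\|\le\sqrt m\,\|\boldsymbol h\|^2+\Delta^2/(4\sqrt m)$.

The last line collects the square and uses $\sqrt{m-1}+1/(2\sqrt m)\le\sqrt m$. This proves (9).

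At $m=M$, (9) and (6) give $M\phi_p(\boldsymbol w_{M+1})\le L_M+5\kappa\sqrt M$, which is (8). ■

**Step 3: Comparison with a benchmark rule.** Let $\boldsymbol w^*$ be the expected debt of any rule. It is an average of feasible debts, so Assumption 1(a) makes Lemma 1 applicable on every sample path. The weight $\boldsymbol z_m$ is independent of $\boldsymbol\omega_m$, and the solver minimizes the $\boldsymbol z_m$-weighted debt in every scenario. Hence

$$
\mathbf E\big[\boldsymbol z_m^\top\boldsymbol D_m\mid\boldsymbol z_m\big]\le\boldsymbol z_m^\top\boldsymbol w^*\le\phi_p(\boldsymbol w^*). \tag{10}
$$

Taking expectations in (8) gives $\mathbf E[\phi_p(\boldsymbol w_{M+1})]\le\phi_p(\boldsymbol w^*)+\frac58B_M$. Taking the infimum over rules proves the proposition. ■

**REMARK 1.** We have analyzed the policy as Lyu et al. define it, with the factor $2$ in (3). The gradient of their surrogate function is $\Pi(\boldsymbol w_m^+/\eta_m)$, without that factor. The proof covers these weights as well. The cross term doubles, so the same induction gives (9) with $2\|\boldsymbol z\|^2$ in place of $\|\boldsymbol z\|^2$. The error is then at most $\frac68B_M$.

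### A.2. Proof of Theorem 1

The solver returns feasible decisions, so $\hat{\boldsymbol x}$ is a rule. For each $m$, the pairs $(\boldsymbol z_m,\boldsymbol\omega)$ and $(\boldsymbol z_m,\boldsymbol\omega_m)$ have the same law. The expected debt of $\hat{\boldsymbol x}$ is therefore $\frac1M\sum_{m=1}^M\mathbf E[\boldsymbol D_m]=\mathbf E[\boldsymbol w_{M+1}]$. Since $\phi_p$ is convex by (6), definition (1) and Jensen's inequality give

$$
\phi^*\le\phi_p\big(\mathbf E[\boldsymbol w_{M+1}]\big)\le\mathbf E\big[\phi_p(\boldsymbol w_{M+1})\big]. \tag{11}
$$

Proposition 1 completes the proof. ■

### A.3. Proof of Corollary 1

Let $\boldsymbol g_m:=\mathbf E[\boldsymbol D_m\mid\boldsymbol\omega_1,\ldots,\boldsymbol\omega_{m-1}]$, so that $\hat{\boldsymbol w}=\frac1M\sum_{m=1}^M\boldsymbol g_m$. The vectors $\boldsymbol D_m-\boldsymbol g_m$ are martingale differences and hence orthogonal in $L^2$. If $\boldsymbol D_m'$ is an independent copy of $\boldsymbol D_m$ given the earlier samples, then

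$$
\mathbf E\|\boldsymbol D_m-\boldsymbol g_m\|^2=\tfrac12\mathbf E\|\boldsymbol D_m-\boldsymbol D_m'\|^2\le\Delta^2/2 .
$$

Thus $\mathbf E\|\hat{\boldsymbol w}-\boldsymbol w_{M+1}\|\le\Delta/\sqrt{2M}$. By (6), $\phi_p$ is $\sqrt\kappa$-Lipschitz, so

$$
\mathbf E[\phi_p(\hat{\boldsymbol w})]\le\mathbf E[\phi_p(\boldsymbol w_{M+1})]+\frac{\sqrt\kappa\,\Delta}{\sqrt{2M}}\le\phi^*+\tfrac58B_M+\tfrac14B_M .\qquad■
$$

### A.4. Proof of Corollary 2

**Necessity.** For $\boldsymbol\theta\in Z$ and any rule with expected debt $\boldsymbol w^*$,

$$
\boldsymbol\theta^\top\boldsymbol U-\mathbf E\Big[\max_{\boldsymbol x\in\mathcal X(\boldsymbol\omega)}\boldsymbol\theta^\top\boldsymbol f(\boldsymbol x,\boldsymbol\omega)\Big]\le\boldsymbol\theta^\top\boldsymbol w^*\le\phi_p(\boldsymbol w^*).
$$

If $\phi^*=0$, taking the infimum over rules gives (4) on $Z$. Scaling extends it to all $\boldsymbol\theta\ge\boldsymbol 0$.

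**Sufficiency.** Condition (4) and the independence of $\boldsymbol z_m$ and $\boldsymbol\omega_m$ give $\mathbf E[\boldsymbol z_m^\top\boldsymbol D_m]\le0$. Fix any rule, with expected debt $\boldsymbol w^*$. By (11) and (8), $\phi^*\le\phi_p(\boldsymbol w^*)/M+\frac58B_M$ for every $M$. Letting $M\to\infty$ gives $\phi^*=0$. ■

### A.5. Proof of Theorem 2

Let $\boldsymbol w^*:=\boldsymbol U-\mathbf E[\boldsymbol F(\pi,\boldsymbol\omega)]$ for any policy $\pi$. The range condition makes Lemma 1 applicable. The weight $\boldsymbol z_m$ is independent of the whole path $\boldsymbol\omega_m$, so (5) and (6) give

$$
\mathbf E\big[\boldsymbol z_m^\top\boldsymbol D_m\mid\boldsymbol z_m\big]\le\boldsymbol z_m^\top\boldsymbol w^*+\delta\le\phi_p(\boldsymbol w^*)+\delta .
$$

Taking expectations in (8), and then the infimum over $\pi$, proves the last inequality of the theorem.

The mechanism selects a feasible policy independently of the fresh path, so $\hat\pi$ is feasible. The pairs $(\boldsymbol z_m,\boldsymbol\omega)$ and $(\boldsymbol z_m,\boldsymbol\omega_m)$ again have the same law, so the expected debt of $\hat\pi$ is $\mathbf E[\boldsymbol w_{M+1}]$. The first two inequalities now follow from the definition of $\phi^*$ and Jensen's inequality. ■
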